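# The Exact Accuracy Exponent of Time-Invariant Distributed Optimization Under Bounded Cyber-Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of agents minimizes a sum of scalar, smooth, strongly convex functions whose minimizers lie in a known interval. An attacker adds a signal of magnitude at most one to every transmitted value and every state equation. Each link carries $m$ signals of amplitude at most $\beta>1$ in each direction. We study the smallest asymptotic error that time-invariant, locally Lipschitz update rules with ultimately bounded states can guarantee from all initial states. On every known connected graph, with gains and virtual states unrestricted, this error is
$$(2\lceil\beta\rceil-1)^{-(\rho+o(1))m}\qquad\text{as } m\to\infty,$$
uniformly in $\beta$. Here $\rho$ is the value of a linear program that divides each link between covering cuts and packing spanning trees. The lower bound holds for every $m$, so no such rule converges exactly. We also show that local attack identification cannot remove the error floor.

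**Index Terms**—Cyber-attacks, distributed optimization, fundamental limits, competitive interaction, attack identification

## I. INTRODUCTION

Distributed optimization lets agents with private objectives reach a common decision by exchanging signals with their neighbors. An attacker who tampers with these signals, or with the agents' computations, can move that decision. A designer therefore needs to know how much accuracy can be guaranteed with the communication resources at hand.

One line of work limits the number or location of the attacks. The filtering method in [2] needs a highly connected graph, and the method in [3] needs trusted agents. A second line limits only the magnitude of the attacks. Iqbal, Qu and Gusrialdi [4] use competitive interaction against bounded injections into links. Gusrialdi and Qu [1] allow injections into all links and local estimates of any connected network, and use a skew-symmetric coupling with a large gain to bring the estimates near the optimum. However, that gain also multiplies the transmitted signals. This leaves open what can be achieved at a fixed amplitude, whether better virtual states could give exact convergence, and how the graph matters.

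Results on communication constraints do not answer these questions. Zooming quantizers [5] use reliable digital links. The limits in [6] concern linear feedback under stochastic disturbances. The work [7] bounds the rate of summation over noiseless links by tree packings and cuts. In the setting of [1], the agents have unlimited time, so counting transmitted bits gives no limit.

This paper determines the optimal error exponent for time-invariant, locally Lipschitz, ultimately bounded algorithms that work from every initial state. Under Assumptions 1–3 below, the contributions are as follows.

- In contrast to analyses of particular algorithms [1], [4], we prove an error floor for the entire class, regardless of nonlinearities, gains and the number of virtual states.
- We match its exponent as $m\to\infty$, for every connected graph and every $\beta>1$. The attack may thus be almost as large as the signals.
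- Only $\lceil\beta\rceil$ constant levels can be told apart on an attacked channel. We show that a skew-symmetric loop across a link lets its endpoints compare words over $2\lceil\beta\rceil-1$ levels. This makes the lower bound attainable.
- An error floor persists under constant injections that no local test without false alarms can detect.

Several ingredients have antecedents. Splicing executions is standard in communication complexity [8]. Equilibria serve as certificates in economics [9] and in self-stabilization [10], and unavoidable intermediate states underlie metastability [11]. Folded signal curves go back to Shannon and Kotelnikov (see [12]), and checking followed by reset to [13]. Lemma 5 adapts the construction of Vrana and Christandl [14] to the equality problem of Alon, Efremenko and Sudakov [15].

Section II formulates the problem, and Section III proves the results. Section IV evaluates them on examples, and Section V concludes.

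## II. PROBLEM FORMULATION

### A. Notations and Preliminaries

The norm $\|\cdot\|$ is the maximum norm. We write $\operatorname{sat}(u)$ and $\langle u\rangle$ for $u$ clipped to $[-1,1]$ and $[0,1]$, respectively. "Eventually" means after a finite time, which may depend on the initial state and the attack.

Let $\mathcal G=(\mathcal V,\mathcal E)$ have vertices $1,\dots,n$. For $\emptyset\ne U\subsetneq\mathcal V$, let $\partial U$ be the set of edges leaving $U$. For a partition $\Pi$ of $\mathcal V$, let $\partial\Pi$ be the set of edges between different parts. Write $p(F)=\sum_{e\in F}p_e$. Define $\rho=\rho(\mathcal G)$ as the largest $r$ for which some $p,q\in\mathbb R_{\ge0}^{\mathcal E}$ satisfy
$$p_e+q_e\le2,\qquad p(\partial U)\ge r,\qquad q(\partial\Pi)\ge(|\Pi|-1)r \tag{1}$$
for all $e$, $U$ and $\Pi$. This linear program has a rational optimal solution.

We use four published results.

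- **(F1)** [16, Sec. 3.4] A locally Lipschitz autonomous system on $\mathbb R^d$ has an equilibrium if all its solutions exist for $t\ge0$ and eventually remain in one bounded set.
- **(F2)** [17] Let $g\le h$ be set functions on $\mathcal E$ vanishing at $\emptyset$, with $g$ supermodular and $h$ submodular. Then some $q\in\mathbb R^{\mathcal E}$ satisfies $g(F)\le q(F)\le h(F)$ for all $F$.
- **(F3)** (Tutte and Nash-Williams [18]) A multigraph with $|\partial\Pi|\ge h(|\Pi|-1)$ for all $\Pi$, where $h$ is an integer, has $h$ edge-disjoint spanning trees.
- **(F4)** [14, Thm. 3], based on [19]. A multigraph with $\mu$ edges and edge connectivity $\lambda\ge1$ admits vectors $v_f\in\mathbb Z^{\mu-\lambda}$, one per edge, such that any $\mu-\lambda$ of them are linearly independent and edges without a common vertex have orthogonal vectors.

### B. Problem Statement

The agents seek the minimizer $x^*$ of $\sum_i f_i$, where only agent $i$ knows $f_i:\mathbb R\to\mathbb R$.

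**Assumption 1.** Each $f_i$ is 1-strongly convex, has an $L$-Lipschitz gradient, and has its minimizer in $[0,1]$.

**Assumption 2.** The graph is fixed, undirected and connected, and $n\ge2$.

Agent $i$ has a finite-dimensional state $\xi_i$, consisting of its estimate $x_i$ and any number of virtual states. Each link has $m$ scalar *channels* in each direction. The attacked network is
$$y_{ij}=h_{ij}(\xi_i)\in[-\beta,\beta]^m,\qquad \dot\xi_i=F_i\big(\xi_i,(y_{ji}+\delta_{ji})_{j\in\mathcal N_i}\big)+d_i, \tag{2}$$
where $y_{ij}$ is sent from $i$ to $j$ and $\mathcal N_i$ is the neighbor set. The maps $F_i,h_{ij}$ are locally Lipschitz. They may depend on $f_i,\mathcal G,L,m,\beta$, but not on the other objectives.

**Assumption 3.** The injections are measurable, with $\|\delta_{ji}(t)\|\le1$ and $\|d_i(t)\|\le1$.

Thus $\beta$ is the ratio of signal amplitude to a known attack bound. We take $\beta>1$, since otherwise the attacker can cancel every message.

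**Definition 1.** An algorithm (2) *achieves accuracy* $\varepsilon$ if the following holds for all objectives satisfying Assumption 1. There is a bounded set such that, for every initial state and all injections, the solution exists for $t\ge0$, eventually remains in that set, and satisfies
$$\limsup_{t\to\infty}|x_i(t)-x^*|\le\varepsilon\quad\text{for all } i.$$
Let $\varepsilon^*$ be the infimum of the achievable accuracies.

**Remark 1.** As in [1], the update rule is time-invariant and needs no initialization. The latter matters because an attacker who once exceeded its bound may have left the state anywhere. Algorithms with a trusted clock or a trusted initial state are outside Definition 1.

## III. MAIN RESULTS

Put $k=\lceil\beta\rceil$ and $\kappa=2k-1$. Logarithms and entropies have base $\kappa$ unless indicated otherwise.

**Theorem 1.** *Under Assumptions 1–3, for all $m\ge1$ and $\beta>1$,*
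$$\varepsilon^*\ge\frac1{2n}\,\kappa^{-\rho m}. \tag{3}$$
*Conversely, for every $0<r<\rho$ there is $m_0=m_0(\mathcal G,L,r)$ such that, for all $m\ge m_0$ and $\beta>1$,*
$$\varepsilon^*\le\kappa^{-rm}. \tag{4}$$

In (1), the share $p$ pays for checking that the estimates agree. The share $q$ pays for checking that the gradients sum to zero. We prove (3) in Section III-A and (4) in Sections III-B to III-E.

### A. Limit on Resilient Distributed Optimization

*Proof of (3).* Suppose an algorithm achieves $\varepsilon>0$. Consider the objectives $f_i(x)=(x-a_i)^2/2$ with $a\in[0,1]^n$, for which $x^*$ is the mean of $a$.

*Step 1: equilibria on a staircase.* In the plane of sent and received values $(y,\hat y)$, take the $k$ horizontal segments
$$[c-1,c+1]\times\{c\},\qquad c=-k+1,-k+3,\dots,k-1,$$
and the $k-1$ vertical segments $\{c+1\}\times[c,c+2]$ that join them. Each of these $\kappa$ segments is a product set contained in $\{|y-\hat y|\le1\}$.

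For $0<\eta<1$, replace each vertical segment by a ramp over $[c+1-\eta,c+1+\eta]$. This gives a Lipschitz function $\psi_\eta$ with $|\psi_\eta(y)-y|\le1$. Apply the feedback attack $\delta=\psi_\eta(y)-y$ on every channel, with $d=0$.

By Definition 1 and (F1), the closed loop has an equilibrium, which lies in a bounded set independent of $\eta$. Let $\eta\to0$ along a subsequence on which the states and injections converge. We obtain an equilibrium $\xi(a)$ under a constant admissible attack, at which every channel's pair $(y,\hat y)$ lies on one of the $\kappa$ segments.

For each edge $e$, let $Y_e(a)$ record one such segment for each of its $2m$ channels. Write $Y_F=(Y_e)_{e\in F}$.

*Step 2: splicing.* Suppose $Y_{\partial U}(a)=Y_{\partial U}(a')$. Give the agents in $U$ their objectives, states and received values from $a'$, and give the other agents theirs from $a$. Since the segments are product sets, the required injections have magnitude at most one. The result is an equilibrium for the spliced objectives.

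Each estimate is now within $\varepsilon$ of both its original optimum and the spliced optimum. Considering one agent on each side gives
$$\Big|\sum_{i\in U}(a_i-a_i')\Big|\le2n\varepsilon,\qquad \Big|\sum_{i\notin U}(a_i-a_i')\Big|\le2n\varepsilon. \tag{5}$$

*Step 3: separating the two shares.* Let $N=\lceil1/(2n\varepsilon)\rceil$. If $N=1$, then (3) is immediate. Otherwise put $a_i=A_i/(N-1)$, with the $A_i$ independent and uniform on $\{0,\dots,N-1\}$. The grid spacing exceeds $2n\varepsilon$. By (5), $Y_{\partial U}$ therefore determines both $\sum_{i\in U}A_i$ and $S=\sum_iA_i\bmod N$.

Let $c(F)$ be the number of components left after deleting $F\subseteq\mathcal E$, and define
$$h(F)=H(Y_F\mid S),\qquad g(F)=(c(F)-1)\log N.$$
If $c(F)\ge2$, then $Y_F$ determines the sum over each component. Modulo $N$, these sums are independent and uniform, and they add up to $S$. Hence $g\le h$. Entropy is submodular, and $g$ is supermodular because $c(F)=n-\operatorname{rank}(\mathcal E\setminus F)$ in the graphic matroid.

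Take $q$ from (F2) and set $p_e=2m-q_e$. Then $0\le q_e\le h(\{e\})\le2m$ and $q(\partial\Pi)\ge(|\Pi|-1)\log N$. Moreover,
$$p(\partial U)\ge H(Y_{\partial U})-H(Y_{\partial U}\mid S)=H(S)=\log N.$$
So $p/m$ and $q/m$ satisfy (1) with $r=(\log N)/m$. It follows that $1/(2n\varepsilon)\le N\le\kappa^{\rho m}$. ∎

**Remark 2.** This proof uses only link injections with bounded magnitude and rate, as in [1]. The failure is also not confined to exceptional initial states. Near a spliced equilibrium the vector field is small, so an admissible $d$ can cancel it and make that equilibrium attracting.

### B. Wires and Testers

A *signal* of an agent is a bounded Lipschitz function of its state whose time derivative has a known bound along all solutions. We use two kinds of modules, whose inputs and outputs are signals.

- A *wire of resolution $R$* reproduces an input in $[0,1]$ at a neighbor, eventually with error at most $1/R$.
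- A *tester of size $B$* serves a connected group of agents. Agent $i$ has an input $a_i(t)\in[0,B-1]$ and an alarm $\alpha_i(t)\in[0,1]$. Eventually, the following holds whenever every input is within $1/4$ of an integer. If these integers agree, all alarms are 0. Otherwise some alarm is 1.

Modules must work for all initial states and injections, and their states must be ultimately bounded. Their gains may depend on the speed bounds of their inputs, but their channel counts may not. Different modules use different channels.

We often apply the filter $\dot z=K(\varphi-z)+d$ to a quantity $\varphi$ taking values in a bounded interval. Clipping $z$ to that interval gives a signal. If $\varphi$ is eventually within $\eta$ of a $\Lambda$-Lipschitz reference in the interval, then this signal is eventually within $\eta+2(\Lambda+1)/K$ of the reference. Filtering thus adds an arbitrarily small error.

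**Lemma 1.** *Let $\Phi:\Omega\to\mathbb R^l$ and $w:\Omega\to I$, where $I$ is a compact interval, and let $\eta'>2\eta$. Suppose that $\|\Phi(\omega)-\Phi(\omega')\|<\eta'$ implies $|w(\omega)-w(\omega')|\le\Delta$. Then there is a Lipschitz map $D:\mathbb R^l\to I$ with $|D(y)-w(\omega)|\le\Delta$ whenever $\|y-\Phi(\omega)\|\le\eta$.*

*Proof.* Clip to $I$ the function
$$\inf_{\omega'}\Big\{w(\omega')+\frac{|I|}{\eta'-2\eta}\max\big(0,\|y-\Phi(\omega')\|-\eta\big)\Big\}.$$
The choice $\omega'=\omega$ gives the value $w(\omega)$. Any other $\omega'$ either has $\|\Phi(\omega')-\Phi(\omega)\|<\eta'$, so that $w(\omega')\ge w(\omega)-\Delta$, or incurs a penalty of at least $|I|$. ∎

Let $\Gamma_{B,J}:[0,B^J-1]\to[0,B-1]^J$ traverse at unit speed a Hamiltonian path of the grid $\{0,\dots,B-1\}^J$. Disjoint grid edges are at distance at least one, so
$$\|\Gamma_{B,J}(X)-\Gamma_{B,J}(X')\|<1\ \Longrightarrow\ |X-X'|\le2.$$
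Put $s=\beta/(k-1)>1$. On $l$ channels, send $u\in[0,1]$ as
$$y=2s\,\Gamma_{k,l}\big((k^l-1)u\big)-\beta\mathbf 1. \tag{6}$$
Lemma 1, with $\eta=1$ and $\eta'=2s$, recovers $u$ within $2/(k^l-1)$. Filtering the result gives a *plain wire*. It has resolution $R$ on $O(1+\log R)$ channels, uniformly in $\beta$, because $\kappa\le k^2$.

### C. Competitive Interaction Across a Link

Plain wires use $k$ levels per channel. The next lemma also uses the $k-1$ levels between them.

**Lemma 2.** *With $l$ channels in each direction, two neighbors can implement a tester of size $B$, where $\kappa^{2l}/(l+1)^2\le B\le\kappa^{2l}$.*

*Proof.* Consider the $\kappa$ levels $-\beta,-\beta+s,\dots,\beta$. Call them alternately *held* and *coupled*, with both extremes held. For some $w$, at least $\kappa^l/(l+1)$ words of length $l$ have exactly $w$ coupled entries. A *symbol* is a pair of such words, one for each direction. Number the symbols $0,\dots,B-1$. Within each symbol, pair the coupled channels of the two directions in order.

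*Controller for one symbol.* For each incoming channel, with level $c$ and received value $\hat y$, define
$$e=\begin{cases}\hat y-c-\operatorname{sat}(\hat y-c),&c\text{ held},\\ \hat y-c,&c\text{ coupled},\end{cases}$$
and use two virtual states with nominal dynamics
$$\dot z=K\Big(\frac{3e}{s-1}-z\Big),\qquad \dot b=K\big(\langle|z|-1\rangle-b\big). \tag{7}$$
On an outgoing channel with held level $c$, send $c$. On one with coupled level $c$, the first agent sends $c+s\operatorname{sat}(z)$ and the second sends $c-s\operatorname{sat}(z)$. Here $z$ belongs to the paired incoming channel. All these values lie in $[-\beta,\beta]$.

Each agent runs the controllers of all symbols. It multiplies the output of symbol $a$ by $\chi(a_i-a)$ and adds the results. The Lipschitz function $\chi:\mathbb R\to[0,1]$ equals 1 on $[-1/3,1/3]$ and vanishes outside $(-1/2,1/2)$. If an input of speed at most $\Lambda$ is within $1/4$ of $a$, then controller $a$ alone has been active for the past $1/(12\Lambda)$ time units.

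Rescale time by $K\ge2$, so that the injections into (7) are at most $1/K$. Since $e$ is bounded, eventually $|z|\le Z$ and $|\dot z|\le2Z$, for some $Z\ge1$ independent of $K$. Hence there is $T$, also independent of $K$, with the following property. If $e\ge s-1$, $e\le1-s$, or $e=0$ has held for time $T$, then $z\ge2$, $z\le-2$, or $|z|\le1$, respectively.

*Different symbols.* The agents' words differ in some direction. If their sets of coupled positions differ, some channel is held for the sender and coupled for the receiver, because both sets have size $w$. Its two levels differ by at least $s$. Otherwise some channel has two levels of the same type, which differ by at least $2s$.

In each case, $e\ge s-1$ throughout or $e\le1-s$ throughout. For two coupled levels, this uses the fact that the sender stays within $s$ of its level. So $|z|\ge2$ from time $T$ on. After a further time $T'$,
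$$1-b\le e^{-T'}+1/K+o(1),$$
where $o(1)$ is the decaying contribution of the initial state.

*Equal symbols.* We claim that every interval of length $2T$ contains a time with $|z|\le1$. For held channels this follows from $e=0$. For a coupled pair, suppose the first agent has $z>1$ throughout. It then sends $s$ above its level, so the second agent has $z\ge2$ after time $T$. The second agent then sends $s$ below its level. After another time $T$, the first agent has $z\le-2$, a contradiction. The other sign and the other agent are treated in the same way.

Every interval of length $2T+1$ therefore contains a subinterval of length $1/(4Z)$ on which $|z|\le3/2$. Variation of constants in (7) gives
$$1-b\ge c_0-1/K-o(1),\qquad c_0=e^{-2T-1}/(8Z).$$

Choose $T'$ and $K$ so that $e^{-T'},1/K<c_0/8$ and $K/(12\Lambda)>2T+1+T'$. Let a controller's alarm be the maximum of $\langle3-4(1-b)/c_0\rangle$ over its incoming channels. Combining these alarms with the weights $\chi$ gives the tester. ∎

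### D. From Testing to Tracking

A tester detects a mismatch but does not reveal the correct value. To recover, the agents retreat toward zero until they agree, and then move together.

**Lemma 3.** *Let a connected group containing agent 1 have $J\ge2$ testers of size $B\ge2$. Put $N=B^J-1$ and fix $\Lambda$. With $C(1+\log JB)$ further channels per link and direction, where $C$ depends only on the size of the group, there are update rules for ultimately bounded states $X_i$ with the following properties. They hold for any input $\gamma(t)\in[-1,1]$ at agent 1, even if the injections into $X_i$ have magnitude $N$.*

1. *The values $\bar X_i$, obtained by clipping $X_i$ to $[0,N]$, are signals with a speed bound independent of $\gamma$. Eventually they differ by at most $1/8$.*
2. *Let $w(t)\in[0,N]$ be $\Lambda$-Lipschitz. If eventually $\gamma=\operatorname{sign}(\bar X_1-w)$ whenever $|\bar X_1-w|>\Delta$, then eventually $|X_i-w|\le\Delta+1$ for all $i$.*

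*Proof. Step 1: detecting closeness.* Agent $i$ feeds coordinate $j$ of $\Gamma_{B,J}(\bar X_i)$ to tester $j$ and obtains an alarm $\alpha_{ij}$.

On $[\ell-1,\ell]$, for $\ell=1,\dots,N$, only one coordinate $j(\ell)$ of the path moves. Let $\tau(\ell)\in\{1,\dots,JB\}$ encode $j(\ell)$ and the smaller endpoint value of that coordinate. For $\pi\in\{0,1\}$, the intervals $I_\ell=[\ell-5/4,\ell+1/4]$ with $\ell\equiv\pi\pmod2$ are disjoint. Choose a Lipschitz function $\tau^\pi$, with values in $[1,JB]$, that equals $\tau(\ell)$ on each of them.

Agent 1 broadcasts $\tau^\pi(\bar X_1)$ over plain wires. Agent $i$ obtains an estimate $\hat\tau_i^\pi$, eventually within $1/8$. With $\phi(u)=\langle8u-1\rangle$, define
$$A_i^\pi=\min_{\ell\equiv\pi}\max\Big\{\phi\big(\operatorname{dist}(\bar X_i,[\ell-1,\ell])\big),\ \phi\big(|\hat\tau_i^\pi-\tau(\ell)|\big),\ \max_{j\ne j(\ell)}\alpha_{ij}\Big\}$$
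and $D=\min_\pi\max_iA_i^\pi$. We claim that, eventually,
$$\operatorname{diam}\bar X\le\tfrac18\Rightarrow D=0,\qquad D<1\Rightarrow\operatorname{diam}\bar X\le\tfrac32. \tag{8}$$

For the first implication, choose $\ell$ with $\bar X_1\in[\ell-1,\ell]$. All terms for this $\ell$ vanish at every agent.

For the second, choose a minimizing parity and minimizers $\ell_i$. Then $\bar X_i\in I_{\ell_i}$ and $\tau(\ell_i)=\tau(\ell_1)$. The grid edges indexed by the $\ell_i$ thus have the same moving coordinate and the same range in it. In every other coordinate, the tester inputs are within $1/4$ of integers and no alarm equals 1, so those integers agree. Hence all $\ell_i$ coincide, which proves (8).

Put $\nu=1/200$. Broadcast over plain wires the signals $A_i^\pi$ and the sine and cosine of $\pi\bar X_1/4$ (in trigonometric arguments $\pi$ is the usual constant). With sufficient fixed resolution, agent $i$ obtains $\hat D_i$ and $\hat\sigma_i\in[-1,1]$, eventually within $\nu$ of $D$ and $\sin(\pi(\bar X_i-\bar X_1)/4)$. Set $\hat\sigma_1=0$. All these broadcasts fit in the stated number of channels.

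*Step 2: the update rule.* Let $u_i=\langle2-10\hat D_i\rangle$ and $v_i=\langle9-10\hat D_i\rangle$. Use the nominal dynamics
$$\dot X_i=K\Big[-(1-u_i)\bar X_i-K_1v_i\hat\sigma_i-\mathbf 1_{\{i=1\}}u_1\gamma-K_2(X_i-\bar X_i)\Big], \tag{9}$$
where $K_1=50(N+2)$, $K_2=400(N+K_1+2)$ and $K\ge\max(N/\nu,2\Lambda)$.

The speed of $\bar X_i$ is at most $K(N+K_1+2)$, whatever the modules output. The modules of Step 1 can therefore be designed for this speed without circularity. The last term of (9) ensures that eventually $|X_i-\bar X_i|\le\nu$.

After these transients, suppose $X_i-X_1\ge1/16$, so that $\bar X_i-\bar X_1\ge0.05$. If $v_i>0$, then $D<1$, and (8) gives $\hat\sigma_i\ge0.025-\nu=0.02$. The $K_2$ terms contribute nonpositively to $\dot X_i-\dot X_1$. There are two cases.

- If $u_i=u_1=0$, then $(\dot X_i-\dot X_1)/K\le-0.05+2\nu$.
- Otherwise $D<0.2+\nu$, so $v_i=1$. Then $(\dot X_i-\dot X_1)/K\le N+1-0.02K_1+2\nu$.

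Both bounds are negative constants. By symmetry, eventually $|X_i-X_1|\le1/16$, which proves statement 1.

From then on $u_1=1$, by (8). If $X_1>w+\Delta+\nu$, then $\dot X_1\le-K(1-\nu)<-\Lambda$, and the opposite side is symmetric. Statement 2 follows. ∎

**Lemma 4.** *For every $\theta>0$ there is $C_\theta$, independent of $\beta$, such that a wire of resolution $R\ge1$ can be built with at most $\frac{1+\theta}2\log R+C_\theta$ channels in each direction.*

*Proof.* Apply Lemma 3 to the two ends of the link, with the sender as agent 1 and with $J$ testers from Lemma 2. Let $w$ be $N$ times the input, and take $\gamma=\operatorname{sat}(\bar X_1-w)$. Then $\bar X_2/N$ eventually has error at most $2/N$.

This uses at most $Jl+C(1+\log_3J+2l)$ channels in each direction, while
$$\log(N+1)\ge2J\big(l-\log_3(l+1)\big).$$
Fix $J$ large in terms of $\theta$, and take the least $l$ for which $N\ge2R$. ∎

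### E. The Resilient Algorithm and Its Analysis

Fix a rational optimal solution $p,q$ of (1). Choose a positive integer $Q$ such that $Q\rho$ and all $Qp_e,Qq_e$ are integers.

**Lemma 5.** *For $0<r'<\rho$, there are $B_0\ge2$ and maps $c_e$ on $\{0,\dots,B_0-1\}$, each taking at most $B_0^{p_e/r'}$ values, with the following property. If $c_e(a_i)=c_e(a_j)$ on every edge $e=\{i,j\}$, then $a_1=\dots=a_n$.*

*Proof.* Replace each edge $e$ by $Qp_e$ copies. The resulting multigraph has $\mu$ edges and edge connectivity $\lambda\ge Q\rho$. Take vectors $v_f$ from (F4).

Consider all arrays $w=(w_f)$ with $w_f\in\{1,\dots,b\}^b$. The sum $\sum_fv_f\otimes w_f$ takes at most $(Cb)^{(\mu-\lambda)b}$ values, with $C$ independent of $b$. Let $g$ be its most frequent value. Cross terms between edges without a common vertex vanish, so we can write
$$\Big\|\sum_fv_f\otimes w_f-g\Big\|_2^2=\sum_iP_i(w).$$
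Here $P_i$ is integer valued, is $O(b^3)$, and depends only on the entries $w_f$ at edges incident to $i$.

Among the arrays with sum $g$, retain those with the most frequent value of $(P_1,\dots,P_n)$. There remain $B_0\ge b^{(\lambda-o(1))b}$ codewords. Let $c_e$ record a codeword's entries on the copies of $e$. It takes at most $b^{bQp_e}$ values, which is at most $B_0^{p_e/r'}$ for large $b$.

Suppose the agents' codewords $w^i$ agree on shared edges, and glue them into one array $w$. Then $P_i(w)=P_i(w^i)$, and these prescribed values add up to zero. Thus $\sum_fv_f\otimes(w_f-w_f^i)=0$ for every $i$. At least $\lambda$ edges meet $i$, so at most $\mu-\lambda$ terms can be nonzero. Linear independence gives $w^i=w$ for all $i$. ∎

Cartesian powers give the same statement for every power $B$ of $B_0$. This yields a tester of size $B$ for the whole network, as follows. Number the values of $c_e$ consecutively, and extend $c_e$ to a Lipschitz function that is constant within $1/4$ of each integer. One endpoint sends its value with error at most $1/4$, using a wire of resolution $4B^{p_e/r'}$. The other endpoint $j$ computes $\langle2|\hat c_e-c_e(a_j)|-1/2\rangle$. An agent's alarm is the largest such quantity it computes, or 0 if there is none.

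**Lemma 6.** *Let the agents have signals $g_i\in[-L,L]$, and let $N\ge1$. Agent 1 can estimate $N\sum_ig_i$, eventually within 2, using $O(1)$ wires per link. The logarithms of the resolutions on link $e$ sum to at most $(q_e/\rho)\log N+O(1)$. The constants depend only on $\mathcal G$ and $L$.*

*Proof.* By (F3), there are $h=Q\rho$ spanning trees that use each edge $e$ at most $Qq_e$ times. Root them at agent 1, and put $M=4nLN^{1/h}$.

Let $P:\mathbb R/M\mathbb Z\to\mathbb R^2$ traverse the boundary of $[0,M/2-1]\times[0,1]$ at unit speed. Then
$$\|P(\sigma)-P(\sigma')\|<1\ \Longrightarrow\ \operatorname{dist}(\sigma-\sigma',M\mathbb Z)\le2\|P(\sigma)-P(\sigma')\|. \tag{10}$$
Let $\zeta(\sigma)$ be the unit complex number with argument $2\pi\sigma/M$.

In tree $j\in\{1,\dots,h\}$, let $S_i$ be $N^{j/h}$ times the sum of the inputs over the subtree of $i$. Agent $i$ sends its parent a filtered estimate of $P(S_i)$. It uses two wires with absolute error $\eta$, whose resolutions are at most $M/\eta$ and $1/\eta$.

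The estimates are formed recursively. Suppose the children's points are received within $\eta_1\le1/4$. By (10) and Lemma 1, agent $i$ recovers their values of $\zeta$ within $O(\eta_1/M)$. Multiplying these together with $\zeta(N^{j/h}g_i)$ gives $\zeta(S_i)$ within $O(\eta_1/M)$. The map $P\circ\zeta^{-1}$ is $O(M)$-Lipschitz on the unit circle and extends to such a map on the plane. Applying it gives $P(S_i)$ within $O(\eta_1)$.

The depth is less than $n$. So a small constant $\eta$ gives the root every $P(N^{j/h}g)$ within $1/4$, where $g=\sum_ig_i$.

Now suppose that $g,g'\in[-nL,nL]$ give points at distance less than $3/4$ for every $j$. If $N^{(j-1)/h}|g-g'|\le2nL$, then $N^{j/h}|g-g'|\le M/2$, and (10) improves this bound to $3/2$. Since $3/2\le2nL$, induction gives $N|g-g'|\le3/2$. Lemma 1 now provides the estimate. ∎

*Proof of (4).* Fix $r<r''<r'<\rho$. Apply Lemma 3 to the whole network, with $J$ of the testers constructed after Lemma 5, and set $x_i=X_i/N$. The injection into $X_i$ is then at most $N$, as the lemma allows.

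Apply Lemma 6 to the signals $g_i=\nabla f_i(\bar X_i/N)$, and let $\gamma$ be the saturation of the root's estimate. Eventually $\operatorname{diam}\bar X\le1/8$. When $\bar X_1-Nx^*>L+2$, Assumption 1 then gives
$$N\sum_ig_i\ge n(\bar X_1-Nx^*)-nL/8\ge3,$$
so $\gamma=1$. The opposite side is symmetric. Lemma 3 with $w=Nx^*$ gives accuracy $(L+3)/N$.

The vector field is time-invariant and locally Lipschitz, and messages depend only on states. Every state either filters a bounded quantity or obeys (9). Hence the solutions are global and ultimately bounded, as Definition 1 requires.

It remains to count channels. Implement the wires of the network testers and of Lemma 6 by Lemma 4. In each direction, link $e$ uses at most
$$\Big[\frac{1+\theta}2\Big(\frac{p_e}{r'}+\frac{q_e}{\rho}\Big)+\frac CJ\Big]\log(N+1)+C'$$
channels. Here $C$ depends only on $n$, and $C'$ is independent of $B$ and $\beta$. Since $p_e+q_e\le2$, we can fix $\theta$ and $J$ so that the bracket is at most $1/r''$.

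Take the largest power $B$ of $B_0$ with $\log(N+1)\le r''(m-C')$. Then $\log N\ge r''m-O(1)$, uniformly in $\beta$, because $\kappa\ge3$. Therefore $(L+3)/N\le\kappa^{-rm}$ for $m\ge m_0(\mathcal G,L,r)$. ∎

### F. Few Signals and Attack Identification

The construction above is an existence proof and uses very large gains and many states. A simple algorithm is available for every $m$.

**Proposition 1.** *Under Assumptions 1–3, an algorithm with at most one virtual state per agent achieves accuracy $16nL/(k^m-1)$. If $\mathcal G$ has a bridge, then $\varepsilon^*=\Theta(\beta^{-m})$ as $\beta\to\infty$, for each fixed $m$.*

*Proof.* Root a spanning tree at agent 1 and put $\eta=2/(k^m-1)$. Using (6), each agent sends $\bar x_i=\langle x_i\rangle$ to its children and sends $z_i$, clipped to $[-nL,nL]$, to its parent. The decoded values, marked by hats, have errors at most $\eta$ and $2nL\eta$. With sums taken over children, use
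$$\dot x_1=-\eta^{-1}\Big[\nabla f_1(\bar x_1)+\sum_j\hat z_j+n(x_1-\bar x_1)\Big]$$
and, for $i\ne1$,
$$\dot x_i=K(\hat x_{\text{parent}}-x_i),\qquad \dot z_i=K\Big(\nabla f_i(\bar x_i)+\sum_j\hat z_j-z_i\Big).$$

The speed of $\bar x_1$ is bounded independently of $K$. For large $K$, each filter therefore adds an error of at most $\eta$. Eventually $|x_i-\bar x_1|\le2n\eta$, and each agent adds at most $5nL\eta$ to the error in the gradient sum.

The root's bracket is thus within $5n^2L\eta$ of $\sum_i\nabla f_i(\bar x_1)+n(x_1-\bar x_1)$. This function of $x_1$ is $n$-strongly increasing and vanishes at $x^*$. The asymptotic error is at most $6nL\eta$ at the root and $8nL\eta$ elsewhere. Finally, a bridge forces $\rho\le1$ in (1), so (3) gives the matching order. ∎

**Remark 3.** Nonlinear messages are necessary for this improvement. Suppose that, for the quadratic objectives of Section III-A, the attack-free equilibrium messages are affine in $a$ and bounded by $\beta$. Changing $a_1$ by $1/(2\beta)$ changes each message by at most one. Splicing as in (5) then gives $\varepsilon\ge1/(4n\beta)$, whatever $m$ is. This applies to the rule in [1], with $\beta$ denoting its signal amplitude. With three channels per link direction, as in [1], Proposition 1 gives $O(\beta^{-3})$, using messages that differ between neighbors.

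A *local test* is any alarm rule based on an agent's objective and on the history of its state and received values.

**Proposition 2.** *Equip an algorithm satisfying the boundedness condition of Definition 1 with local tests that never raise an alarm in attack-free runs. Let $0<\varepsilon<\lceil2\beta\rceil^{-\rho m}/(2n)$. Then there are quadratic objectives, an initial state and a constant admissible link injection, possibly zero, for which no alarm is ever raised and some estimate stays more than $\varepsilon$ from $x^*$.*

*Proof.* Use (F1) to choose attack-free equilibria. Label each channel by one of $\lceil2\beta\rceil$ intervals of length at most one that cover $[-\beta,\beta]$. Equilibria with equal labels on a cut can again be spliced. In a splice, every agent has the same history as in some attack-free run, so there is no alarm.

If all these equilibria and splices had error at most $\varepsilon$, then Steps 2 and 3 of Section III-A would give (3) with $\lceil2\beta\rceil$ in place of $\kappa$. This contradicts the choice of $\varepsilon$. ∎

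## IV. AN ILLUSTRATIVE EXAMPLE

Let $\mathcal G$ be $d$-regular and $d$-edge-connected, as are rings, hypercubes and complete graphs. The single-vertex cuts in (1) give $p(\mathcal E)\ge nr/2$. The partition into single vertices gives $q(\mathcal E)\ge(n-1)r$. Since $p(\mathcal E)+q(\mathcal E)\le nd$, we obtain $r\le2nd/(3n-2)$.

The uniform weights $p_e=r/d$ and $q_e=2(n-1)r/(nd)$ attain this bound, because every nontrivial partition has at least $d|\Pi|/2$ crossing edges. Hence
$$\rho=\frac{2nd}{3n-2}.$$

For the ring formed by the four links named in the example of [1], $\rho=8/5$. Take $\beta=1.01$, so that the signals exceed the attack bound by one percent. Then $k=2$ and $\kappa=3$. The table shows the asymptotic number of correct binary digits gained per additional channel in each direction.

| Quantity | Digits per channel |
|---|---|
| Single-tree algorithm of Proposition 1 | $1$ |
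| Fractional tree-packing number times $\log_2k$ | $4/3$ |
| Minimum cut times $\log_2k$ | $2$ |
| Optimum, by Theorem 1 | $\frac85\log_23\approx2.54$ |

The optimum exceeds even the cut value computed from distinguishable constant levels. The constraint in Theorem 1 is on what an equilibrium can verify, and the coupled levels of Lemma 2 increase that amount.

## V. CONCLUSION AND FUTURE WORK

For time-invariant, locally Lipschitz, ultimately bounded algorithms that work from every initial state, the optimal error under Assumptions 1–3 decays in the number of signals with exponent $\rho(\mathcal G)\ln(2\lceil\beta\rceil-1)$. Gains and virtual states cannot remove the error floor, and connectivity determines how fast it falls.

Three questions remain open: the exact high-amplitude exponent for small $m$ on graphs without a bridge, the exponent when each agent must send the same message to all its neighbors, and the accuracy attainable with limited gains and state dimension.
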